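# Finite Length and Full Convergence of a Trust Region Proximal Gradient Method for Convex Multi-objective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Ansary's trust region proximal gradient method for convex composite multi-objective optimization. Its accumulation points are known to be critical when the level set is bounded and the eigenvalues of the model matrices lie in a fixed interval $[\sigma,b]\subset(0,\infty)$. Under the same assumptions, we prove that the whole sequence has finite length and converges to one weak efficient solution. The bounded level set can be replaced by a weaker condition, which is also necessary. The matrices may change arbitrarily between iterations, and no Lipschitz gradient, error bound or Kurdyka–Łojasiewicz property is required. The proof rests on an inequality for the distances from the points of a path to the convex hulls of their successors. Line search methods and quasiconvex objectives are also treated. Examples show that the lower eigenvalue bound cannot be removed, and that the length bound must grow at least exponentially with the dimension.

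## 1 Introduction

Descent methods for multi-objective optimization decrease all objective functions together and need no weights chosen in advance. They include the steepest descent method [11], the proximal gradient method [21], and methods with a quadratic model of each objective [7,17]. Ansary [1] combined such models with a trust region. His main result [1, Theorem 3] states that, for convex problems with a bounded level set, every accumulation point is critical. The statement assumes an upper bound on the model matrices. The proof also uses a uniform positive lower bound, through [1, Theorem 2]. The theorem does not say whether the iterates converge.

For convex problems and a fixed metric, convergence of the iterates follows from quasi-Fejér monotonicity [2,13], and complexity bounds are given in [16,22]. Less is known when the metric varies. The multi-objective results give criticality of accumulation points [17], or rates under an error bound [7]. Even for one objective, the standard convergence theorems need an additional hypothesis. One choice is a summability condition on the changes of the metric, such as $B^{k+1}\preceq(1+\eta_k)B^k$ with $\sum_k\eta_k<\infty$ [6,8,19]. Another is the Kurdyka–Łojasiewicz property [12]. Eigenvalue safeguards do not give the first, and convexity does not give the second [4]. Moreover, some descent methods, including steepest descent with exact line search, can fail to converge on smooth coercive convex functions [5].

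The closest work in technique concerns self-contracted curves. Bounded curves of this kind have finite length in Euclidean space [9,15] and in every finite dimensional normed space [20]; see [10] for relaxations. This gives length bounds for gradient and proximal methods in a fixed metric [3,14]. Iterates computed with changing matrices need not be self-contracted.

In this paper we show that neither additional hypothesis is needed in $\mathbb R^n$. With only two-sided eigenvalue bounds, the iterates of the method of [1] converge if and only if some point is at least as good as all of them in every objective. In that case they have finite length, with a constant independent of the number of objectives. To our knowledge, convergence under these assumptions is new even for one smooth convex objective.

Section 2 fixes notation, and Section 3 recalls the method. Section 4 proves the geometric inequality (Theorem 1), the length bound (Theorem 2), the main result (Theorem 3) and a quasiconvex extension (Theorem 4). Section 5 gives two examples.

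## 2 Preliminaries

We consider
$$(MOP):\qquad \min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j .$$
Throughout, $f_j:\mathbb R^n\to\mathbb R$ is continuously differentiable and $g_j:\mathbb R^n\to\mathbb R$ is convex, for $j\in\Lambda_m=\{1,\dots,m\}$. Convexity of $f_j$ is assumed where stated. Vector inequalities are componentwise, norms are Euclidean, and $Co$ denotes the convex hull.

A point $x$ is *weak efficient* if no $z$ satisfies $F(z)<F(x)$. It is *critical* if $\max_jF_j'(x;d)\ge0$ for all $d$. For convex problems these notions coincide. The merit function of [22],
$$u(x)=\sup_{z\in\mathbb R^n}\ \min_{j\in\Lambda_m}\,\{F_j(x)-F_j(z)\}\ \ge 0,$$
vanishes exactly at weak efficient points. A function is *quasiconvex* if its sublevel sets are convex.

We use the following standard facts about finite convex functions on $\mathbb R^n$ (see [18]). They are continuous, and their subdifferentials are nonempty and uniformly bounded on bounded sets. The subdifferential of a sum is the sum of the subdifferentials. That of a finite maximum is the convex hull of the subdifferentials of the active functions. A point minimizes such a function over a closed convex set if and only if the negative of some subgradient lies in the normal cone there.

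## 3 The trust region proximal gradient method for $(MOP)$

Given $x$ and symmetric matrices $B_1,\dots,B_m$, put
$$Q_j(x,d)=\nabla f_j(x)^Td+\tfrac12d^TB_jd+g_j(x+d)-g_j(x).$$
For $\Delta\in(0,\infty]$, the subproblem is
$$P(x,\Delta):\qquad \min_{\|d\|\le\Delta}\ \max_{j\in\Lambda_m}Q_j(x,d).$$
Except in Example 1, all model matrices are assumed to satisfy
$$\sigma I\preceq B_j\preceq bI\tag{B}$$
with fixed constants $0<\sigma\le b$. We write $\kappa=b/\sigma$.

The subproblem has a unique solution $d$, and its optimal value $t=t(x,\Delta)$ is nonpositive. By the optimality conditions, there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, subgradients $\xi_j\in\partial g_j(x+d)$ and a number $\mu\ge0$ such that
$$\zeta:=\sum_j\lambda_j(\nabla f_j(x)+\xi_j)=-(B_\lambda+\mu I)d,\qquad \sum_j\lambda_jQ_j(x,d)=t.\tag{1}$$
Here $B_\lambda=\sum_j\lambda_jB_j$, and $\mu=0$ unless $\|d\|=\Delta$.

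**Lemma 1.** *The following statements hold.*

*(i) $|t|\ge(\frac\sigma2+\mu)\|d\|^2$, $\ \|\zeta\|\le(b+\mu)\|d\|$ and $\|\zeta\|\,\|d\|\le2\kappa|t|$.*

*(ii) $x$ is critical if and only if $d=0$.*

*(iii) If every $f_j$ is convex, then for all $z\in\mathbb R^n$,*
$$\zeta^T(x-z)\ \ge\ \min_j\{F_j(x)-F_j(z)\}-|t|.$$

Part (ii) and the first inequality of (i) appear in [1].

**Proof.** (i) Since $g_j(x+d)-g_j(x)\le\xi_j^Td$, (1) gives
$$t\le\zeta^Td+\tfrac12d^TB_\lambda d=-\tfrac12d^TB_\lambda d-\mu\|d\|^2.$$
This proves the first inequality. The second follows from (1), and the third from $b+\mu\le2\kappa(\frac\sigma2+\mu)$.

(ii) If $d=0$, then $\zeta=0$ and $\max_jF_j'(x;e)\ge\zeta^Te=0$ for all $e$. If $d\neq0$, then $F_j'(x;d)\le Q_j(x,d)\le t<0$ for all $j$.

(iii) The subgradient inequalities for $f_j$ at $x$ and for $g_j$ at $x+d$ give
$$F_j(z)-F_j(x)\ge Q_j(x,d)-\tfrac12d^TB_jd+(\nabla f_j(x)+\xi_j)^T(z-x-d).$$
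Multiply by $\lambda_j$, sum, and use $-\zeta^Td\ge d^TB_\lambda d$. We obtain $\sum_j\lambda_j(F_j(z)-F_j(x))\ge t+\zeta^T(z-x)$, which implies the claim. ∎

### 3.1 Algorithm

We state the method of [1] with stopping tolerance zero. In [1] the matrices are updated by a modified BFGS formula. Here any update satisfying (B) is allowed.

**Algorithm 1.**

1. Choose $x^0$, matrices $B^0_j$, radii $\Delta_0,\Delta_{\min}>0$, and scalars $0<\sigma_3<1<\sigma_1$ and $0<\sigma_0<\sigma_2<1$. Set $k=0$.
2. Compute the solution $d^k$ and the value $t^k$ of $P(x^k,\Delta_k)$ with the matrices $B_j^k$.
3. If $d^k=0$, stop.
4. Compute $\rho_k=\min_j\{F_j(x^k)-F_j(x^k+d^k)\}/|t^k|$. If $\rho_k<\sigma_0$, replace $\Delta_k$ by $\sigma_3\Delta_k$ and return to Step 2. Otherwise set $x^{k+1}=x^k+d^k$ and
$$\Delta_{k+1}=\begin{cases}\max\{\sigma_1\Delta_k,\Delta_{\min}\}&\text{if }\rho_k\ge\sigma_2,\\ \Delta_k&\text{otherwise.}\end{cases}$$
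5. Choose matrices $B_j^{k+1}$, increase $k$ by one and go to Step 2.

From now on, $\Delta_k,d^k,t^k,\rho_k$ and the quantities $\lambda^k,\xi_j^k,\mu_k,\zeta^k$ of (1) refer to the accepted trial at iteration $k$.

## 4 Convergence analysis of Algorithm 1

We begin with the usual trust region estimate near a noncritical point.

**Lemma 2.** *Let $\hat x$ be noncritical. There are $c,r>0$ such that, whenever $\|x-\hat x\|\le r$ and (B) holds:*

*(i) $|t(x,\Delta)|\ge c\min\{\Delta,r\}$ for all $\Delta>0$;*

*(ii) if $\Delta\le r$, the ratio in Step 4 is at least $\sigma_2$.*

**Proof.** Take a sufficiently short common descent direction $e$ at $\hat x$. By continuity, there is $c>0$ such that
$$\nabla f_j(x)^Te+g_j(x+e)-g_j(x)\le-2c\|e\|$$
for all $j$ and all $x$ near $\hat x$. Choose $r\le\min\{\|e\|,2c/b\}$ so small that this holds for $\|x-\hat x\|\le r$, and that $\|\nabla f_j(y)-\nabla f_j(x)\|\le(1-\sigma_2)c$ for all $j$ and all $x,y$ within $2r$ of $\hat x$.

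For $s=\min\{\Delta,r\}$, convexity of $g_j$ gives $Q_j(x,se/\|e\|)\le-2cs+bs^2/2\le-cs$. This proves (i). If $\Delta\le r$, then
$$F_j(x+d)-F_j(x)\le t+(1-\sigma_2)c\Delta\le\sigma_2t$$
for all $j$, which proves (ii). ∎

Thus each iteration has finitely many rejected trials, and the algorithm stops only at a critical point.

### 4.1 A geometric inequality

The next lemma concerns affine functions $a_k$ that cut a point $y_k$ off from the later points of a path. Later points may violate a cut slightly. This slack permits an induction on the dimension.

The last part of the proof groups directions by a finite net and telescopes. This device comes from the theory of self-contracted curves [9,10,15], and an induction on the dimension is also used in [20]. For self-contracted curves, the rest of the curve lies in a uniformly pointed cone at each point. Here we have only half-spaces, and the cones must be built from blocks of cuts.

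**Lemma 3.** *For every integer $n\ge0$ and every $\eta\in(0,1]$ there is $\theta=\theta_n(\eta)\in(0,1]$ with the following property. Let $y_0,\dots,y_N$ be points of an $n$-dimensional Euclidean space. Let $s_0\le\dots\le s_N$ and $V\ge0$ be real numbers, and let $a_0,\dots,a_{N-1}$ be affine functions whose gradients $v_k$ have norm at most one. Suppose that*

*(a) $\|y_l-y_k\|\le s_l-s_k$ for $k<l$;*

*(b) $a_k(y_k)\ge0$, and $a_k(y_l)\le\theta(s_l-s_k)$ for $k<l$;*

*(c) $a_k(y_i)\le V$ for all $k$ and $i$.*

*Then*
$$\sum_{k=0}^{N-1}a_k(y_k)\le\eta(s_N-s_0)+\frac V\theta .$$

**Proof.** If $n=0$, then $a_k(y_k)=a_k(y_{k+1})\le\theta(s_{k+1}-s_k)$, so $\theta=\eta$ works. Let $n\ge1$, assume the lemma in dimension $n-1$, and define
$$\theta'=\theta_{n-1}(\eta/2),\qquad \gamma=\frac{\eta\theta'}{16},\qquad \omega=\frac{\gamma^2}{6n},\qquad K=\Big(\frac5\omega\Big)^n,\qquad \theta=\frac{\gamma\omega}{6K}.\tag{2}$$
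Put $S=s_N-s_0$. For an interval of indices $J=\{p,\dots,q-1\}$, put
$$H_J=\sum_{k\in J}a_k(y_k),\qquad S_J=s_q-s_p,\qquad V_J=\max\{a_k(y_i):k\in J,\ p\le i\le q\},$$
with $V_\emptyset=0$. Then $0\le V_J\le V$. Call $J$ *flat* if there is a unit vector $e$ with $|v_k^Te|\le\gamma$ for all $k\in J$.

*Part 1: flat intervals.* Let $J$ be flat, and let $\Pi$ be the orthogonal projection onto $e^\perp$. For $k\in J$ define on $e^\perp$
$$a_k'(y)=a_k(y_k)+(\Pi v_k)^T(y-\Pi y_k).$$
Then
$$|a_k'(\Pi y_i)-a_k(y_i)|=|v_k^Te|\,|e^T(y_i-y_k)|\le\gamma|s_i-s_k|.$$
Since $\theta+\gamma\le\theta'$, the points $\Pi y_p,\dots,\Pi y_q$ and the functions $a_k'$ satisfy (a)–(c), with $\theta'$ in place of $\theta$ and $V_J+\gamma S_J$ in place of $V$. The induction hypothesis gives
$$H_J\le\frac\eta2S_J+\frac{V_J+\gamma S_J}{\theta'}=\frac{9\eta}{16}S_J+\frac{V_J}{\theta'}.\tag{3}$$

*Part 2: blocks.* Partition $\{0,\dots,N-1\}$ from left to right. Each block is the shortest non-flat interval starting at the first unused index. If no such interval exists, the remaining indices form a final flat block.

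Removing the last index of any block $J$ leaves a flat, possibly empty, interval. The removed term of $H_J$ is at most $V_J$. Hence (3) gives
$$H_J\le\frac{9\eta}{16}S_J+\frac{2V_J}{\theta'}$$
for every block. Call a block *heavy* if it is non-flat and $V_J>\gamma S_J$. If $V_J\le\gamma S_J$, then $2V_J/\theta'\le\eta S_J/8$. At most one block is flat, so
$$\sum_{k=0}^{N-1}a_k(y_k)\le\frac{11\eta}{16}S+\frac2{\theta'}\Big(V+\sum_{J\text{ heavy}}V_J\Big).\tag{4}$$

*Part 3: a direction for each heavy block.* Let $J=\{p,\dots,q-1\}$ be heavy. Choose $k_0\in J$ and $z_J\in\{y_p,\dots,y_q\}$ with $a_{k_0}(z_J)=V_J$.

As $J$ is not flat, the vectors $v_k$, $k\in J$, span the space. Choose $k_1,\dots,k_n\in J$ maximizing $|\det(v_{k_1},\dots,v_{k_n})|$. By Cramer's rule, each $v_k$ with $k\in J$ is a combination of these vectors with coefficients in $[-1,1]$. Therefore
$$\sum_{i=1}^n|v_{k_i}^Th|\ \ge\ \max_{k\in J}|v_k^Th|\ \ge\ \gamma\|h\|\qquad\text{for all }h.\tag{5}$$
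Define the convex combination
$$\phi_J=\frac{2n\,a_{k_0}+\gamma\sum_{i=1}^na_{k_i}}{n(2+\gamma)},$$
and let $w_J$ be its gradient, so that $\|w_J\|\le1$. By (a) and (b), $a_k(z_J)\ge-S_J$ for $k\in J$. Since $V_J>\gamma S_J$, this and (c) give
$$\phi_J(z_J)\ge0,\qquad \phi_J(y_i)\le V\quad(0\le i\le N).\tag{6}$$

Suppose that a point $y$ and a number $A\ge0$ satisfy $a_k(y)\le A$ for all $k\in J$. Put $h=z_J-y$. For $k\in J$ we have $v_k^Th\ge-(S_J+A)$, and hence
$$v_k^Th\ge|v_k^Th|-2(S_J+A).$$
We also have
$$\|h\|\ge v_{k_0}^Th\ge V_J-A\ge\gamma S_J-A.$$
Together with (5), these inequalities yield
$$n(2+\gamma)\,w_J^Th\ \ge\ 2n(\gamma S_J-A)+\gamma\big(\gamma\|h\|-2n(S_J+A)\big)=\gamma^2\|h\|-2n(1+\gamma)A.$$
Thus $w_J^Th\ge2\omega\|h\|-2A$. Consequently,
$$w^T(z_J-y)\ \ge\ \omega\|h\|-2A\ \ge\ \omega V_J-3A\qquad\text{whenever }\|w-w_J\|\le\omega.\tag{7}$$

*Part 4: summation.* By the usual volume estimate, the unit ball is covered by at most $(1+4/\omega)^n\le K$ balls of radius $\omega/2$. So the heavy blocks split into at most $K$ classes, within each of which the vectors $w_J$ differ by at most $\omega$.

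List one class from left to right as $J_i=\{p_i,\dots,q_i-1\}$, $i=1,\dots,r$. For $i<r$ we have $z_{J_{i+1}}=y_l$ for some $l$ with $q_i\le l\le q_{i+1}$. By (b), we may apply (7) to $J_i$ with
$$y=z_{J_{i+1}},\qquad w=w_{J_r},\qquad A=A_i:=\theta(s_{q_{i+1}}-s_{p_i}).$$
Since $A_i=\theta(s_{p_{i+1}}-s_{p_i})+\theta S_{J_{i+1}}$, we have $\sum_{i<r}A_i\le2\theta S$. Summing (7) and using (6),
$$\omega\sum_{i<r}V_{J_i}-6\theta S\ \le\ w_{J_r}^T(z_{J_1}-z_{J_r})=\phi_{J_r}(z_{J_1})-\phi_{J_r}(z_{J_r})\ \le\ V.$$
As $V_{J_r}\le V$, the sum of $V_J$ over the class is at most $(2V+6\theta S)/\omega$. Substitute this in (4). By (2) we have $2K/(\theta'\omega)=\eta/(48\theta)$, so
$$\sum_{k=0}^{N-1}a_k(y_k)\le\frac{11\eta}{16}S+\frac{\eta}{48\theta}(3V+6\theta S)\le\eta S+\frac V\theta.\qquad∎$$

**Theorem 1.** *Let $\eta\in(0,1]$ and $\Gamma(n,\eta)=1/\theta_n(\eta)$. All points $y_0,\dots,y_N\in\mathbb R^n$ satisfy*
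$$\sum_{k=0}^{N-1}\operatorname{dist}\big(y_k,Co\{y_{k+1},\dots,y_N\}\big)\ \le\ \eta\sum_{k=0}^{N-1}\|y_{k+1}-y_k\|+\Gamma(n,\eta)\operatorname{diam}\{y_0,\dots,y_N\}.$$

**Proof.** Let $\pi_k$ be the projection of $y_k$ onto $Co\{y_{k+1},\dots,y_N\}$, and let $h_k=\|y_k-\pi_k\|$. Put $a_k(y)=(y_k-\pi_k)^T(y-\pi_k)/h_k$ if $h_k>0$, and $a_k=0$ otherwise. Then $a_k(y_k)=h_k$ and $a_k(y_l)\le0$ for $l>k$. Also $a_k(y_i)\le a_k(y_N)+\|y_i-y_N\|\le\|y_i-y_N\|$ for every $i$. Apply Lemma 3 with $s_k=\sum_{i<k}\|y_{i+1}-y_i\|$ and with $V$ equal to the diameter. ∎

### 4.2 Finite length and convergence

The ratio test need not separate $x^k$ from all later iterates by a fixed multiple of $\|d^k\|$, because Lemma 1(iii) has the error term $|t|$. We therefore separate $x^k$ only from those iterates at which half of the remaining predicted reduction has been used. We allow step lengths $\alpha_k$, so that line search methods are covered as well.

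**Theorem 2.** *Suppose that every $f_j$ is convex, (B) holds, and $\sigma_0\in(0,1)$. Let $\{x^k\}$ be a finite or infinite sequence such that*
$$x^{k+1}=x^k+\alpha_kd^k,\qquad F_j(x^{k+1})\le F_j(x^k)+\sigma_0\alpha_kt^k\quad(j\in\Lambda_m).\tag{8}$$
*Here $\alpha_k>0$, and $d^k\ne0$ and $t^k$ are the solution and value of $P(x^k,\Delta_k)$ for some $\Delta_k\in(0,\infty]$. Suppose that $F(\bar x)\le F(x^k)$ for some $\bar x$ and all $k$, and put $U=\min_j\{F_j(x^0)-F_j(\bar x)\}$. Then*
$$\sum_k\|x^{k+1}-x^k\|\le C\Big(\|x^0-\bar x\|+\sqrt{U/\sigma}\Big),\tag{9}$$
*where $C$ depends only on $n$, $\kappa$ and $\sigma_0$.*

**Proof.** It suffices to treat a finite sequence $x^0,\dots,x^N$ with $N\ge1$. Put
$$\ell_k=\|x^{k+1}-x^k\|,\qquad\delta_k=\alpha_k|t^k|>0,\qquad\tau_k=\sum_{i=k}^{N-1}\delta_i,\qquad\tau_N=0.$$
By (8), for all $j$ and all $k<l\le N$,
$$F_j(x^k)-F_j(x^l)\ge\sigma_0(\tau_k-\tau_l),\qquad F_j(x^k)-F_j(\bar x)\ge\sigma_0\tau_k.\tag{10}$$
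In particular $0<\tau_0\le U/\sigma_0$. Call an index $k<N$ *regular* if $|t^k|\le\sigma_0\tau_k/4$.

*Part 1: indices that are not regular.* For such an index, Lemma 1(i) gives
$$\ell_k\le\delta_k\sqrt{\frac2{\sigma|t^k|}}\le\sqrt{\frac8{\sigma\sigma_0}}\;\frac{\tau_k-\tau_{k+1}}{\sqrt{\tau_k}}\le\sqrt{\frac{32}{\sigma\sigma_0}}\,\big(\sqrt{\tau_k}-\sqrt{\tau_{k+1}}\big).$$
So these steps have total length at most $E:=(6/\sigma_0)\sqrt{U/\sigma}$.

*Part 2: rescaling.* No bound on the iterates is known yet, so we rescale them. Define
$$R_0=\|x^0-\bar x\|+E,\qquad R_{k+1}=R_k+\ell_k,\qquad y_k=\frac{x^k-\bar x}{R_k},\qquad T=\sum_{k<N}\frac{\ell_k}{R_k}.$$
Then $\|y_k\|\le1$ and $y_{k+1}-y_k=(x^{k+1}-x^k-\ell_ky_k)/R_{k+1}$. Hence the path $y_0,\dots,y_N$ has diameter at most $2$ and length at most $2T$. The same bounds hold for its subsequences.

*Part 3: regular indices.* Let $k$ be regular, and let $\tau_l\le\tau_k/2$, so that $l>k$. Lemma 1(iii) and (10) give
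$$(\zeta^k)^T(x^k-z)\ge\sigma_0\tau_k/4$$
for $z=x^l$ and for $z=\bar x$. Since $R_k\le R_l$, the point $\bar x+R_ky_l$ lies on the segment between these two points. It satisfies the same inequality, which reads
$$(\zeta^k)^T(y_k-y_l)\ge\frac{\sigma_0\tau_k}{4R_k}.$$
Put $D_k=\operatorname{dist}\big(y_k,Co\{y_l:\tau_l\le\tau_k/2\}\big)$. Then $\|\zeta^k\|D_k\ge\sigma_0\tau_k/(4R_k)$. Lemma 1(i) gives $\|\zeta^k\|\ell_k\le2\kappa\delta_k$. Therefore
$$\frac{\ell_k}{R_k}\le\frac{8\kappa}{\sigma_0}\,\frac{\delta_k}{\tau_k}\,D_k.\tag{11}$$

*Part 4: summation.* For $i\ge0$, let $I_i$ be the set of regular indices $k$ with $2^{-i-1}\tau_0<\tau_k\le2^{-i}\tau_0$. If $I_i\neq\emptyset$, then $\sum_{k\in I_i}\delta_k\le\tau_{\min I_i}\le2^{-i}\tau_0$, and so $\sum_{k\in I_i}\delta_k/\tau_k\le2$. In each nonempty $I_i$, choose an index $k_i$ maximizing $D_k$. By Part 1 and (11),
$$T\le1+\frac{16\kappa}{\sigma_0}\sum_iD_{k_i}.$$

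If $i'\ge i+2$, then $\tau_{k_{i'}}\le\tau_{k_i}/2$. Consider the points $y_{k_i}$ with $i$ even, followed by $y_N$. In this subsequence, the distance from $y_{k_i}$ to the convex hull of its successors is at least $D_{k_i}$. The same holds for odd $i$. Apply Theorem 1 to both subsequences, with
$$\eta=\frac{\sigma_0}{128\kappa},\qquad\Gamma=\Gamma(n,\eta).$$
This gives $\sum_iD_{k_i}\le4\eta T+4\Gamma$. Thus $T\le1+T/2+\Gamma/(2\eta)$, that is, $T\le2+\Gamma/\eta$. Finally,
$$\sum_{k<N}\ell_k\le R_N=R_0\prod_{k<N}\Big(1+\frac{\ell_k}{R_k}\Big)\le R_0\exp(T).$$
This proves (9) with $C=(6/\sigma_0)\exp(2+\Gamma/\eta)$. ∎

We can now prove the main result.

**Theorem 3.** *Suppose that every $f_j$ is convex and (B) holds. Then Algorithm 1 either stops at a weak efficient solution or generates an infinite sequence $\{x^k\}$. In the second case, the following statements are equivalent:*

*(a) $\{x^k\}$ has an accumulation point;*

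*(b) there is $\bar x$ with $F(\bar x)\le F(x^k)$ for all $k$;*

*(c) $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a weak efficient solution of $(MOP)$.*

*The bound (9) holds for every $\bar x$ as in (b). All three statements hold if the level set $L=\{x:F(x)\le F(x^0)\}$ is bounded.*

**Proof.** The first assertion follows from Lemmas 1(ii) and 2. Since $F$ is continuous and $F(x^k)$ decreases, any accumulation point can serve as $\bar x$. So (a) implies (b). Statement (c) implies (a), and so does boundedness of $L$.

Assume (b). The accepted steps satisfy (8) with $\alpha_k=1$. By Theorem 2, (9) holds, and so $x^k$ converges to some $x^*$. By (8), $t^k\to0$.

Suppose that $x^*$ is not critical, and take $r$ from Lemma 2 with $\hat x=x^*$. Part (i) of that lemma gives $\Delta_k\to0$. By part (ii), $\rho_k\ge\sigma_2$ for all large $k$, so iteration $k+1$ starts with a radius of at least $\Delta_{\min}$. Again by (ii), only radii larger than $r$ can be rejected. Hence $\Delta_{k+1}\ge\min\{\Delta_{\min},\sigma_3r\}$ for all large $k$, a contradiction. Thus $x^*$ is critical, and by convexity it is weak efficient. ∎

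**Note 1.** Under (b), the number $N_\epsilon$ of iterations with $\|d^k\|\ge\epsilon$ satisfies $\epsilon N_\epsilon\le\sum_k\min\{\epsilon,\|d^k\|\}$. The right side tends to zero as $\epsilon\to0$. So along each such run, the stopping test $\|d^k\|<\epsilon$ of [1] is met within $o(1/\epsilon)$ accepted steps.

**Note 2.** With $\Delta_k=\infty$, condition (8) is the Armijo rule. Theorem 2 therefore also gives convergence of the iterates for variable metric proximal methods with this line search. No relation between consecutive matrices is needed, in contrast to [6,8,19]. The results of [8,19] hold in Hilbert spaces, whereas ours uses finite dimension. For $m=1$, the point $\bar x$ exists whenever $F$ has a minimizer.

### 4.3 Quasiconvex objectives

If the gradients are locally Lipschitz, convexity can be weakened.

**Theorem 4.** *Suppose that every $\nabla f_j$ is locally Lipschitz, every $F_j$ is quasiconvex, (B) holds, and $L$ is bounded. Then every infinite sequence generated by Algorithm 1 has finite length and converges to a critical point. If moreover every $f_j$ is convex, then $\sum_ku(x^k)<\infty$ and $u(x^k)=o(1/k)$.*

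**Proof.** Let $G$ be an upper bound for $\|\nabla f_1(x)+\xi\|$ over $x\in L$ and $\xi\in\partial g_1(x)$. Every trial step satisfies $\frac\sigma2\|d\|^2\le|t|\le-Q_1(x,d)\le G\|d\|$. Hence $\|d\|\le2G/\sigma$ and $|t|\le2G^2/\sigma$. Let $H$ be a common Lipschitz constant of the $\nabla f_j$ on a ball containing $L$ and all trial points.

For $k\ge1$ put
$$\chi^k=\sum_j\lambda_j^{k-1}\big(\nabla f_j(x^k)+\xi_j^{k-1}\big).$$
Recall that $\xi_j^{k-1}\in\partial g_j(x^k)$. By Lemma 1(i) and the subgradient inequality,
$$\|\chi^k\|\le(b+\mu_{k-1}+H)\|d^{k-1}\|,\qquad t^k\ge\sum_j\lambda_j^{k-1}Q_j(x^k,d^k)\ge(\chi^k)^Td^k.\tag{12}$$

We first show that $\{\mu_k\}$ is bounded. Every trial satisfies $\mu\Delta^2=\mu\|d\|^2\le|t|$ and $F_j(x+d)-F_j(x)\le t+\frac H2\|d\|^2$. So a trial with ratio below $\sigma_2$ has $|t|\le A_0\Delta^2$ and $\mu\le A_0$, where $A_0=H/(2(1-\sigma_2))$. For $k\ge1$ there are three cases.

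- A trial is rejected at iteration $k$. The last rejected radius is $\Delta_k/\sigma_3$, so $|t^k|\le|t(x^k,\Delta_k/\sigma_3)|\le A_0\Delta_k^2/\sigma_3^2$. Hence $\mu_k\le A_0/\sigma_3^2$.
- No trial is rejected and $\rho_{k-1}\ge\sigma_2$. Then $\Delta_k\ge\Delta_{\min}$, so $\mu_k\le2G^2/(\sigma\Delta_{\min}^2)$.
- No trial is rejected and $\rho_{k-1}<\sigma_2$. Then $\Delta_k=\Delta_{k-1}$ and $\mu_{k-1}\le A_0$. By (12), $|t^k|\le(b+A_0+H)\Delta_k^2$, so $\mu_k\le b+A_0+H$.

It follows from (12) that $\|\chi^k\|\le A_1\|d^{k-1}\|$ for some constant $A_1$.

Fix $N$. For $1\le k<N$, let $z$ be the point of $Co\{x^{k+1},\dots,x^N\}$ nearest to $x^k$, and put $h_k=\|x^k-z\|$. Quasiconvexity gives $F(z)\le F(x^{k+1})$. Therefore
$$\frac{\sigma_0\sigma}2\|d^k\|^2\le\sum_j\lambda_j^{k-1}\big(F_j(x^k)-F_j(z)\big)\le\|\chi^k\|h_k+\frac H2h_k^2.$$
So there is $A_2\ge1$, independent of $k$ and $N$, such that
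$$\|d^k\|^2\le A_2\big(\|d^{k-1}\|h_k+h_k^2\big)\le\big(\tfrac12\|d^{k-1}\|+A_2h_k\big)^2.$$
Take square roots, sum over $k$, and apply Theorem 1 with $\eta=1/(4A_2)$. This gives
$$\sum_{k<N}\|d^k\|\le4\|d^0\|+4A_2\,\Gamma(n,\eta)\operatorname{diam}L.$$
Thus the sequence has finite length and converges. Its limit is critical by the last paragraph of the proof of Theorem 3, where criticality was obtained without convexity of $f_j$.

Finally, let every $f_j$ be convex. The supremum defining $u(x^k)$ may be restricted to $z\in L$, because other points give negative values. Convexity then gives
$$u(x^k)\le\|\chi^k\|\operatorname{diam}L\le A_1\|d^{k-1}\|\operatorname{diam}L.$$
So $\{u(x^k)\}$ is summable. It is also nonincreasing, and hence $k\,u(x^k)\to0$. ∎

## 5 Examples

Both examples have $m=1$; repeating the objective gives examples for any $m$. The matrices are chosen directly and are not BFGS updates. The coordinate vectors are denoted by $e_i$.

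**Example 1 (the lower bound in (B) cannot be removed).** Let $n=2$, $g=0$ and
$$f(x)=\tfrac12x_1^2+\max\{|x_2|-1,0\}^2.$$
This function is convex and coercive, and its gradient is Lipschitz. Take $\Delta_0=3$ and
$$x^k=(2^{-k},(-1)^k)^T,\qquad d^k=x^{k+1}-x^k,\qquad B^k=2e_1e_1^T+I-\frac{d^k(d^k)^T}{\|d^k\|^2}.$$
Since $d^k$ is not parallel to $e_2$, we have $0\prec B^k\preceq3I$. Also $B^kd^k=-\nabla f(x^k)$ and $\|d^k\|<3$. So $d^k$ solves the subproblem whenever $\Delta_k\ge3$.

The predicted reduction is $4^{-k}/4$ and the actual reduction is $3\cdot4^{-k}/8$. Thus $\rho_k=3/2$, the radius never decreases, and Algorithm 1 generates $\{x^k\}$. This sequence has the two accumulation points $(0,\pm1)^T$. Hence positive definiteness and an upper bound alone do not give convergence.

**Example 2 (the constant in (9) is at least exponential in $n$).** Let $n,M\ge2$ be integers, and put
$$f=0,\qquad g(x)=\sum_{i=1}^nw_i|x_i|,\qquad w_i=(2M)^{-i}.$$
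Take $x^0=e_1$, $\bar x=0$ and $\Delta_0=1$. The run begins with phases $i=1,\dots,n-1$. In phase $i$, the matrix $B$ is the identity except for the block
$$\begin{pmatrix}5M&3\\3&2/M\end{pmatrix}$$
in coordinates $i$ and $i+1$. This block has determinant $1$ and trace at most $6M$. So (B) holds with $\sigma=1/(6M)$ and $b=6M$, and $\kappa=36M^2$.

The vector $d=w_{i+1}(Me_{i+1}-e_i)$ satisfies $\|d\|<1$ and $-Bd=w_ie_i+w_{i+1}e_{i+1}$. The last vector is a subgradient of $g$ at every nonnegative point supported on $\{i,i+1\}$. If $x$ and $x+d$ are such points, then $d$ solves the subproblem and the ratio equals $2$. Therefore $M^{i-1}/w_{i+1}$ equal steps lead from $M^{i-1}e_i$ to $M^ie_{i+1}$.

After these phases the iterate is $M^{n-1}e_n$, although the run started at distance one from the unique minimizer. Since $\|x^0-\bar x\|+\sqrt{U/\sigma}=1+\sqrt3<3$, every constant in (9) satisfies
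$$C\ge\tfrac13M^{n-1}=\tfrac13\big(\sqrt\kappa/6\big)^{n-1}.$$
In particular, (B) gives no dimension-free bound of this form even on the distance to the solution.

## 6 Conclusion

For convex problems and uniformly bounded, uniformly positive definite model matrices, the trust region proximal gradient method converges with finite length to a weak efficient solution whenever its iterates have an accumulation point. This strengthens the subsequential convergence theorem of [1] and removes its need for a bounded level set. The same geometric inequality covers line search methods and, with locally Lipschitz gradients, quasiconvex objectives.

Two questions remain. Our constant in (9) is far larger than the lower bound of Example 2, and its true growth in $n$ and $\kappa$ is not determined here. Also, as in [1], the eigenvalue bounds are assumed. They can be enforced by a safeguard, but we have not derived them for the modified BFGS update itself.
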